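# SHARP ESTIMATES FOR PRECONDITIONED INVERSE ITERATION WITH A COARSE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioned inverse iteration (PINVIT) for a symmetric eigenproblem $Ax=\lambda Mx$ has the sharp convergence factor $\gamma+(1-\gamma)\lambda_i/\lambda_{i+1}$. Here $\gamma<1$ measures the preconditioner, and $\lambda_i,\lambda_{i+1}$ enclose the Rayleigh quotient. We extend this result to the iteration in which every step ends with a Rayleigh–Ritz projection that includes a fixed subspace $W$. The case $W=\{0\}$ is PINVIT. The preconditioner has to reduce errors only on the energy-orthogonal complement of $W$, and $W$ enters through a lower bound $\nu$ for the Rayleigh quotient on this complement.

For the smallest Ritz value we prove an explicit factor which beats the classical one whenever $\nu>\lambda_{i+1}$ and tends to $\gamma$ as $\nu\to\infty$. Under a gap condition a similar estimate holds for higher Ritz values, without deflation. The factors are sharp for a simple target eigenvalue $\lambda_i$, where for $i>1$ we require $\nu\ge\lambda_{i+1}$. Allowing singular $M$, we also find the exact worst case of one step in two situations: for the smallest eigenvalue if $\nu\ge\lambda_2$, and for unmodified PINVIT if a bound on the Rayleigh quotient of the residual is given.

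## 1. Introduction

Finite element models of self-adjoint elliptic operators lead to large sparse eigenproblems
$$Ax=\lambda Mx ,$$
of which only the lower end of the spectrum is wanted. We take $A\in\mathbf R^{n\times n}$ symmetric positive definite and $M$ symmetric positive semidefinite. The eigenvalues, counted with multiplicity, are $0<\lambda_1\le\dots\le\lambda_n\le\infty$. The Rayleigh quotient is $\lambda(x)=(x,Ax)/(x,Mx)$.

An approximate inverse $T$ of $A$ turns inverse iteration into the factorization-free scheme PINVIT,
$$\tilde x=x-T(Ax-\lambda Mx),\qquad \lambda=\lambda(x). \tag{1.1}$$
Neymeyr [10, 11] determined the largest possible value of $\lambda'=\lambda(\tilde x)$ under the conditions $\|I-TA\|_A\le\gamma<1$ and $\lambda_i<\lambda<\lambda_{i+1}$. Knyazev and Neymeyr [7] derived from it the estimate
$$\frac{\lambda'-\lambda_i}{\lambda_{i+1}-\lambda'}\le\sigma^2\,\frac{\lambda-\lambda_i}{\lambda_{i+1}-\lambda} \tag{1.2}$$
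with
$$\sigma=\gamma+(1-\gamma)\frac{\lambda_i}{\lambda_{i+1}}. \tag{1.3}$$

This factor is sharp, so a better one needs further information. It is at least $\lambda_i/\lambda_{i+1}$ even for a perfect preconditioner, whereas a linear system is solved with the factor $\gamma$. Moreover, (1.2) cannot keep the iteration at a higher eigenvalue, since $\lambda'$ may drop below $\lambda_i$.

Multigrid and domain decomposition methods supply further information in the form of a coarse space $W\subset\mathbf R^n$. We use it as follows. Call $x$ *admissible* if $\lambda(x)<\infty$ and $(Ax-\lambda(x)Mx,w)=0$ for all $w\in W$. Fix an index $j$. For admissible $x$, compute $\tilde x$ by (1.1) and let
$$(\lambda',x')\ \text{ be the $j$-th smallest Ritz pair in }\ V'=W+\operatorname{span}\{\tilde x\}. \tag{1.4}$$
The new iterate is again admissible. The extra work is an eigenproblem of order at most $\dim W+1$. For $W=\{0\}$ and $j=1$ this is PINVIT.

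Let $Q$ be the $A$-orthogonal projector onto the $A$-orthogonal complement $Z$ of $W$. Our assumptions are
$$\|Q(I-TA)z\|_A\le\gamma\|z\|_A\qquad\text{for all } z\in Z,\quad 0\le\gamma<1, \tag{1.5}$$
$$(z,Az)\ge\nu\,(z,Mz)\qquad\text{for all } z\in Z,\quad \nu>0. \tag{1.6}$$
Condition (1.5) follows from $\|I-TA\|_A\le\gamma$. It only asks that $T$, combined with a coarse correction, be a convergent two-grid method for $A$, and $T$ need not be symmetric. Condition (1.6) is the usual approximation property. It always holds with $\nu=\lambda_1$.

Let $j\le i$ and $\lambda_i<\lambda<\lambda_{i+1}<\infty$. If $j>1$, let also $\lambda_{j-1}<\lambda_i$. Put
$$a=\frac{\lambda_i\lambda_{i+1}}{\nu(\lambda_{i+1}-\lambda_i)},\qquad b=\frac{\lambda_{j-1}\lambda_i}{\nu(\lambda_i-\lambda_{j-1})}. \tag{1.7}$$
For $j=1$ we set $b=0$ and replace $\nu$ by $\max\{\nu,\lambda_{i+1}\}$ in $a$. Our main result, Theorem 4.1, is that (1.2) holds for the scheme (1.4) with
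$$\sigma=\max\Big\{\frac{\gamma+a}{1+a},\ \frac{\gamma+b}{1-b}\Big\},\qquad\text{provided that } b<\frac{1-\gamma}{2}. \tag{1.8}$$
For $j=1$ the proviso is void. Then (1.8) equals (1.3) if $\nu\le\lambda_{i+1}$, and it is strictly smaller otherwise.

Theorem 4.2 shows that (1.8) is sharp for $j=i=1$. It is also sharp for $j=i>1$ if $\nu\ge\lambda_{i+1}$. Theorem 5.1 gives, for $j=1$, a finer bound that depends on $\lambda$. That bound contains Neymeyr's function [10, Theorem 5.1] as a special case. It also improves on that function for unmodified PINVIT if the residual is sufficiently oscillatory.

The sharp theory has so far concerned one-level methods. A short proof of (1.3), which admits nonsymmetric $T$, is in [2]. Line search is treated in [12], and a weaker condition on the initial vector for a variant of PINVIT in [1]. None of these works uses a coarse space.

The scheme (1.4) itself is known. Coarse spaces are used in the eigensolvers of Hackbusch [6], Mandel and McCormick [9], Chan and Sharapov [3], and Wang and Xu [13]. The closest work is the multilevel correction, or augmented subspace, method of Lin and Xie [8], which is analyzed with inexact solves in [4, 15]. For sufficiently fine coarse spaces these analyses give factors of the form $\gamma$ plus a small term. For exact solves, a term of second order in the approximation error is obtained in [5]. The qualitative effect of $W$ is therefore known. What is new, to our knowledge, is the sharp nonasymptotic factor, which for $j=1$ requires no accuracy of $W$ at all.

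From [10, 7] we take the ball of possible iterates, the Householder preconditioners and the use of reciprocal eigenvalues. Studying Ritz values through the resolvent on the orthogonal complement is a classical device of the method of intermediate problems [14].

Section 2 describes a step in terms of vectors normal to $V'$. Section 3 reduces the analysis to the neighboring eigenvalues. Section 4 contains the convergence estimate and its sharpness. Section 5 determines the poorest single step by a mini-dimensional construction.

## 2. The geometry of the iteration

From now on, orthogonality and the norm $|\cdot|$ refer to $\langle u,v\rangle=(u,Av)$. The operator $K=A^{-1}M$ is self-adjoint and positive semidefinite. It has orthonormal eigenvectors $u_k$ with eigenvalues $\mu_k=1/\lambda_k$, and we write $v_k=\langle v,u_k\rangle$. Set $\mu=1/\lambda$, $\mu'=1/\lambda'$ and $\eta=1/\nu$. Then $\mu'$ is the $j$-th largest Ritz value of $K$ in $V'$, and (1.6) reads $\langle z,Kz\rangle\le\eta|z|^2$ on $Z$.

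We fix $j\le i$ as in (1.7) and put
$$\delta_-=\mu_i-\mu_{i+1},\qquad \delta_+=\mu_{j-1}-\mu_i .$$
Thus $a=\eta/\delta_-$ and $b=\eta/\delta_+$ if $j>1$, while $a=\min\{\eta,\mu_{i+1}\}/\delta_-$ and $b=0$ if $j=1$. For $\theta\in(\mu_{i+1},\mu_i)$ define
$$X_\theta=K(K-\theta)^{-1}=I+\theta(K-\theta)^{-1}.$$

**Lemma 2.1.** *Let $x$ be admissible with $\mu_{i+1}<\mu<\mu_i$, and let $r=(K-\mu)x$. Then $0\ne r\in Z$ and $\langle r,X_\mu r\rangle=|r|^2$. Every $p\perp V'$ lies in $Z$ and satisfies*
$$|\langle p,X_\mu r\rangle|\le\gamma\,|p|\,|r|. \tag{2.1}$$

*Proof.* We have $r=-\mu A^{-1}(Ax-\lambda Mx)$, so $r$ is orthogonal to $W$ and to $x$. It is nonzero because $\mu$ is not an eigenvalue. The identity follows from $X_\mu r=Kx=r+\mu x$. By (1.1),
$$\mu\tilde x=\mu x+TAr=X_\mu r-(I-TA)r. \tag{2.2}$$
A vector $p\perp V'$ is orthogonal to $W$ and to $\tilde x$. Hence $\langle p,X_\mu r\rangle=\langle p,Q(I-TA)r\rangle$, and (1.5) gives (2.1). □

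The next two lemmas express Ritz values through normal vectors.

**Lemma 2.2.** *Let $\theta\in(\mu_{i+1},\mu_i)$, and suppose that fewer than $j$ Ritz values of $K$ in a subspace $V$ are $\ge\theta$. Then $V^\perp$ contains a subspace of dimension $i-j+1$ whose nonzero elements satisfy $\langle p,X_\theta p\rangle>|p|^2$.*

*Proof.* Let $N\subset V$ be spanned by the Ritz vectors with Ritz values below $\theta$. Its codimension in $V$ is at most $j-1$. The operator $F=K-\theta$ is invertible, has exactly $i$ positive eigenvalues, and is negative definite on $N$. Hence $\mathbf R^n$ is the direct sum of $N$ and its $F$-orthogonal complement $F^{-1}N^\perp$.

By Sylvester's law of inertia, the form of $F$ has $i$ positive squares on $F^{-1}N^\perp$. In other words, $F^{-1}$ is positive definite on an $i$-dimensional subspace of $N^\perp$. Intersect this subspace with $V^\perp$, which has codimension at most $j-1$ in $N^\perp$, and use $X_\theta=I+\theta F^{-1}$. □

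**Lemma 2.3.** *Let $p\neq0$ and $\theta\in(\mu_{i+1},\mu_i)$ satisfy $\langle p,X_\theta p\rangle=|p|^2$. Then $\theta$ is the $i$-th largest Ritz value in the hyperplane $p^\perp$, with Ritz vector $(K-\theta)^{-1}p$.*

*Proof.* The vector $y=(K-\theta)^{-1}p$ lies in $p^\perp$, and $(K-\theta)y=p$ is normal to $p^\perp$. So $(\theta,y)$ is a Ritz pair. The $k$-th Ritz value of a hyperplane lies in $[\mu_{k+1},\mu_k]$, which forces $k=i$. □

## 3. Reduction to the neighboring eigenvalues

Split the indices into $I_+=\{1,\dots,j-1\}$, $I_0=\{j,\dots,i\}$ and $I_-=\{i+1,\dots,n\}$. For $*\in\{+,0,-\}$ define the weights
$$w_*(v,\theta)=\sum_{k\in I_*}\frac{\mu_k}{|\mu_k-\theta|}\,v_k^2 .$$
Then $\langle v,X_\theta v\rangle=w_++w_0-w_-$. If $j=1$, then $w_+=0$ and all terms containing it are omitted.

**Lemma 3.1.** *Let $\theta\in(\mu_{i+1},\mu_i)$, $|v|=1$ and $\langle v,X_\theta v\rangle\ge1$. Then*
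$$w_0\ge1+w_--w_+, \tag{3.1}$$
$$\delta_-w_-+\delta_+w_+\le\langle v,Kv\rangle-(\mu_i-\theta), \tag{3.2}$$
$$\delta_-w_-\le\mu_{i+1}\quad\text{if } j=1. \tag{3.3}$$
*In particular, if $v\in Z$, then $(w_-,w_+)$ lies in the convex hull $\mathcal T$ of $(0,0)$, $(a,0)$ and $(0,b)$.*

*Proof.* Inequality (3.1) restates the hypothesis. Bounding $|\mu_k-\theta|$ from below on each index set gives
$$\langle v,Kv\rangle\ge(\mu_{j-1}-\theta)w_++(\mu_i-\theta)w_0+(\theta-\mu_{i+1})w_- .$$
Inserting (3.1) yields (3.2). For $j=1$ we obtain in the same way
$$1=\sum_k v_k^2\ge\Big(1-\frac\theta{\mu_i}\Big)w_0+\Big(\frac\theta{\mu_{i+1}}-1\Big)w_-\ge1-\frac\theta{\mu_i}+\frac{\theta\,\delta_-}{\mu_i\mu_{i+1}}\,w_- ,$$
which is (3.3). The last assertion follows from $\langle v,Kv\rangle\le\eta$. □

Progress from $\mu$ to a level $\theta\in[\mu,\mu_i]$ is measured by
$$\alpha=\alpha(\theta)=\sqrt{\frac{\mu_i-\theta}{\mu_i-\mu}}\le1,\qquad \beta=\beta(\theta)=\sqrt{\frac{\theta-\mu_{i+1}}{\mu-\mu_{i+1}}}\ge1 .$$
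The following lemma is the central step. It gives a necessary condition for the iteration to miss the level $\theta$.

**Lemma 3.2.** *Let $x$ be as in Lemma 2.1, scaled so that $|r|=1$. Let $\theta\in(\mu,\mu_i)$, and suppose that fewer than $j$ Ritz values of $K$ in $V'$ are $\ge\theta$. Then there is a unit vector $p\in Z$ with $\langle p,X_\theta p\rangle>1$ such that the weights $R_*=w_*(r,\mu)$ and $P_*=w_*(p,\theta)$ satisfy*
$$\gamma\ge\alpha\sqrt{R_0P_0}-\beta\sqrt{R_-P_-}-\sqrt{R_+P_+}. \tag{3.4}$$

*Proof.* For any $p$ put
$$\hat r_k=\sqrt{\frac{\mu_k}{|\mu_k-\mu|}}\;r_k,\qquad \hat p_k=\sqrt{\frac{\mu_k}{|\mu_k-\theta|}}\;p_k,\qquad c_k=\sqrt{\frac{\mu_k-\theta}{\mu_k-\mu}} .$$
Then
$$\langle p,X_\mu r\rangle=\sum_{k\le i}c_k\hat p_k\hat r_k-\sum_{k>i}c_k\hat p_k\hat r_k . \tag{3.5}$$
Here $\alpha\le c_k<1$ for $k\le i$, and $1<c_k\le\beta$ for $k>i$.

We choose the unit vector $p$ in the subspace of $V'^\perp$ given by Lemma 2.2. If $R_0=0$, any choice will do. Otherwise we require that $(\hat p_k)_{k\in I_0}$ be a multiple of $(\hat r_k)_{k\in I_0}$. These are $i-j$ linear conditions on a space of dimension $i-j+1$, so such a $p$ exists. After a change of sign the multiple is nonnegative.

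In both cases the terms of (3.5) with $k\in I_0$ sum to at least $\alpha\sqrt{R_0P_0}$. By the Cauchy–Schwarz inequality, the sums over $I_-$ and $I_+$ have absolute values at most $\beta\sqrt{R_-P_-}$ and $\sqrt{R_+P_+}$. Now (2.1) gives (3.4). □

## 4. A sharp convergence estimate

### 4.1. The convergence factor

**Theorem 4.1.** *Assume (1.5) and (1.6). Let $x$ be admissible with $\lambda_i<\lambda=\lambda(x)<\lambda_{i+1}<\infty$, and let $1\le j\le i$. If $j>1$, assume $\lambda_{j-1}<\lambda_i$ and $b<(1-\gamma)/2$. Then $\dim V'\ge j$, and the $j$-th Ritz value $\lambda'$ in $V'$ satisfies $\lambda'<\lambda$ and*
$$\frac{\lambda'-\lambda_i}{\lambda_{i+1}-\lambda'}\le\sigma^2\,\frac{\lambda-\lambda_i}{\lambda_{i+1}-\lambda},\qquad \sigma=\max\Big\{\frac{\gamma+a}{1+a},\ \frac{\gamma+b}{1-b}\Big\}<1 .$$

*Proof.* On $[\mu,\mu_i]$ consider
$$g(\theta)=\min\{\alpha(1+a)-a\beta,\ \ \alpha(1-b)-b\}.$$
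This function is continuous and strictly decreasing, with $g(\mu)=1-2b>\gamma$ and $g(\mu_i)<0$. So $g(\theta_0)=\gamma$ for exactly one $\theta_0\in(\mu,\mu_i)$.

Let $\mu<\theta<\theta_0$, so that $g=g(\theta)>\gamma\ge0$. Suppose that fewer than $j$ Ritz values in $V'$ are $\ge\theta$, and take $p$ from Lemma 3.2. The affine function
$$(s,t)\mapsto\alpha(1+s-t)-\beta s-t$$
is at least $g$ at the three vertices of $\mathcal T$, hence on all of $\mathcal T$. Lemma 3.1 applies to $(r,\mu)$ and to $(p,\theta)$. It gives
$$\alpha R_0\ge g+\beta R_-+R_+,\qquad \alpha P_0\ge g+\beta P_-+P_+ .$$
Multiply these inequalities and use the Cauchy–Schwarz inequality in $\mathbf R^3$:
$$\alpha\sqrt{R_0P_0}\ge g+\beta\sqrt{R_-P_-}+\sqrt{R_+P_+}.$$
With (3.4) this implies $\gamma\ge g$, a contradiction. Therefore $\dim V'\ge j$, and letting $\theta\uparrow\theta_0$ we get $\mu'\ge\theta_0>\mu$.

At $\theta_0$ either $\alpha(1+a)=\gamma+a\beta$ or $\alpha(1-b)=\gamma+b$. Since $\beta\ge1$, both cases give $\alpha/\beta\le\sigma$. The function
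$$\Delta(\theta)=\frac{\mu_i-\theta}{\theta-\mu_{i+1}}=\frac{\lambda_{i+1}}{\lambda_i}\cdot\frac{\theta^{-1}-\lambda_i}{\lambda_{i+1}-\theta^{-1}}$$
decreases for $\theta>\mu_{i+1}$. Hence
$$\Delta(\mu')\le\Delta(\theta_0)=(\alpha/\beta)^2\Delta(\mu)\le\sigma^2\Delta(\mu).\qquad □$$

Enlarging $V'$, for instance by $x$ or by earlier iterates, cannot increase $\lambda'$, and the new Ritz vector stays admissible. The estimate therefore also holds for variants with line search or with a longer recurrence.

### 4.2. Sharpness

The poorest asymptotic convergence already occurs for multiples of $A^{-1}$.

**Theorem 4.2.** *Let $j=i$, and prescribe $\gamma\in[0,1)$, $\nu>0$ and $0<\lambda_1\le\dots\le\lambda_{i-1}<\lambda_i<\lambda_{i+1}<\infty$. If $i>1$, assume $\nu\ge\lambda_{i+1}$ and $b<1$. Let $\sigma$ be the maximum in (1.8), and let $\varepsilon>0$.*

*Then there are positive definite $A,M$ with these lowest eigenvalues, a space $W$ satisfying (1.6), a preconditioner $T=(1\pm\gamma)A^{-1}$, and a family of admissible vectors with $\lambda\downarrow\lambda_i$, such that*
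$$\lim\frac{\lambda'-\lambda_i}{\lambda-\lambda_i}\ge\sigma^2-\varepsilon .$$
*If $M$ may be singular, the limit $\sigma^2$ is attained.*

*Proof.* Let $n=i+3$, $A=I$ and $M=K=\operatorname{diag}(\mu_1,\dots,\mu_{i+1},\tau,\tau)$ with small $\tau\ge0$. Take $(l,\omega)=(i+1,1-\gamma)$ if $\sigma=(\gamma+a)/(1+a)$, and $(l,\omega)=(i-1,1+\gamma)$ otherwise. Let $T=\omega I$.

Choose unit vectors $z_1\in\operatorname{span}\{u_i,u_{n-1}\}$ and $z_2\in\operatorname{span}\{u_l,u_n\}$ with
$$\langle z_1,Kz_1\rangle=\min\{\eta,\mu_i\},\qquad \langle z_2,Kz_2\rangle=\min\{\eta,\mu_l\}.$$
Put $Z=\operatorname{span}\{z_1,z_2\}$ and $W=Z^\perp$. The two vectors lie in orthogonal invariant subspaces. Hence (1.6) holds, and the compression of $X_\theta-I$ to $Z$ is a diagonal matrix $\operatorname{diag}(g_1(\theta),g_2(\theta))$.

The function $g_1$ has a simple pole at $\mu_i$ and tends to $+\infty$ as $\theta\uparrow\mu_i$. For $\tau=0$,
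$$g_2(\theta)=\frac{\min\{\eta,\mu_l\}}{\mu_l-\theta}-1 .$$
So $g_2(\mu_i)=-(1+a)$ if $l=i+1$, and $g_2(\mu_i)=-(1-b)$ if $l=i-1$. In both cases
$$\big(1+\omega/g_2(\mu_i)\big)^2=\sigma^2\qquad(\tau=0). \tag{4.1}$$
The value $g_2(\mu_i)$ depends continuously on $\tau$, so it stays negative for small $\tau$. Thus $q=-g_2/g_1$ satisfies $q(\theta)=(c+o(1))(\mu_i-\theta)$ as $\theta\uparrow\mu_i$, with some $c>0$.

For $\mu<\mu_i$ close to $\mu_i$, let $r=\sqrt{q(\mu)}\,z_1+z_2$ and $x=(K-\mu)^{-1}r$. Then
$$\mu\langle r,x\rangle=g_1(\mu)q(\mu)+g_2(\mu)=0,$$
so $x$ is admissible with $\lambda(x)=1/\mu$. By (2.2),
$$\mu Q\tilde x=(g_1(\mu)+\omega)\sqrt{q(\mu)}\,z_1+(g_2(\mu)+\omega)z_2\neq0 .$$
Hence $V'=p^\perp$ with $p=(g_2(\mu)+\omega)z_1-(g_1(\mu)+\omega)\sqrt{q(\mu)}\,z_2$. The equation $\langle p,X_\theta p\rangle=|p|^2$ becomes
$$\frac{q(\theta)}{q(\mu)}=\Big(\frac{1+\omega/g_2(\mu)}{1+\omega/g_1(\mu)}\Big)^2 .$$
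As $\mu\uparrow\mu_i$, the right-hand side tends to $(1+\omega/g_2(\mu_i))^2$, which is positive for small $\tau$. By the intermediate value theorem there is a solution $\theta<\mu_i$ that tends to $\mu_i$. By Lemma 2.3 it equals $\mu'$.

Thus $(\mu_i-\mu')/(\mu_i-\mu)$ has the same limit, and so has $(\lambda'-\lambda_i)/(\lambda-\lambda_i)$. The claim follows from (4.1) and continuity in $\tau$. □

For $(1-\gamma)/2<b<1$ we have $\sigma>1$, and the error grows in these examples. So the threshold on $b$ in Theorem 4.1 cannot be raised.

### 4.3. Convergence from an arbitrary start

If the coarse space resolves the gaps around the target eigenvalue, no condition on the initial vector is needed.

**Corollary 4.3.** *Let $\lambda_j=\lambda_i<\lambda_{i+1}\le\nu$, and let $\lambda_{j-1}<\lambda_j$ if $j>1$. Assume (1.6), $a<1$ and $b<(1-\gamma)/2$. Start (1.4) from the $j$-th Ritz pair of any subspace containing $W$. In each step use any preconditioner satisfying (1.5). Then, as long as $\lambda_j$ has not been reached exactly, the iterates and their residuals $r^{(k)}=(K-\mu^{(k)})x^{(k)}$ satisfy*
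$$0<\Delta(\mu^{(k)})\le\frac{a}{1-a}\,\sigma^{2k},\qquad |r^{(k)}|^2\le\frac{\mu_i(\mu_i-\mu^{(k)})}{1-b}\,|x^{(k)}|^2 .$$

*Proof.* Here $\eta=a\delta_-<\delta_-$. Let $\mu_{i+1}<\theta<\mu_i-\eta$. If fewer than $j$ Ritz values in the initial space were $\ge\theta$, Lemma 2.2 would give a unit vector in $Z$ for which the right-hand side of (3.2) is negative. This is impossible. So $\mu^{(0)}\ge\mu_i-\eta$ and $\Delta(\mu^{(0)})\le a/(1-a)$.

No $j$-th Ritz value exceeds $\mu_j=\mu_i$, so Theorem 4.1 applies in every step. For the second estimate, scale to $|r|=1$. Lemma 3.1 then gives
$$1-b\le w_0(r,\mu)=\mu_i(\mu_i-\mu)\sum_{k\in I_0}x_k^2 .\qquad □$$

For nested conforming finite element spaces and an $H^{1+s}$-regular problem, the standard duality argument gives $\nu\ge cH^{-2s}$. Here $H$ is the coarse mesh size, and $c$ does not depend on the fine mesh. For a fixed isolated eigenvalue, (1.8) then yields $\sigma\le\gamma+O(H^{2s})$.

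## 5. Mini-dimensional analysis of the poorest step

We now take $j=1$ and keep the dependence on $\lambda$. We also allow a separate bound for the current residual,
$$\langle r,Kr\rangle\le\xi|r|^2,\qquad \xi\le\eta. \tag{5.1}$$
The choice $\xi=\eta$ is always valid, and (3.2) shows that $\xi\ge\mu_i-\mu$. For $\theta\in[\mu,\mu_i]$ define
$$\bar s=\frac{\min\{\xi-\mu_i+\mu,\ \mu_{i+1}\}}{\delta_-},\qquad \bar t(\theta)=\frac{\min\{\eta-\mu_i+\theta,\ \mu_{i+1}\}}{\delta_-},$$
$$f(\theta)=\min_{0\le s\le\bar s,\ \ 0\le t\le\bar t(\theta)}\Big(\alpha\sqrt{(1+s)(1+t)}-\beta\sqrt{st}\Big). \tag{5.2}$$

As $\theta$ grows, $\alpha$ decreases strictly, $\beta$ increases and the rectangle does not shrink. So the continuous function $f$ is strictly decreasing. Furthermore $f(\mu)=1$ and $f(\mu_i)\le0$. Hence $f(\theta_*)=\gamma$ for exactly one $\theta_*\in(\mu,\mu_i]$. We have $\theta_*<\mu_i$ unless $\gamma=\bar s=0$.

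**Theorem 5.1.** *Let $j=1$, and assume (1.5), (1.6) and (5.1) for an admissible $x$ with $0<\mu_{i+1}<\mu<\mu_i$. Then*
$$\lambda'\le1/\theta_* .$$
*Conversely, let $\gamma$, $\mu_i$, $\mu_{i+1}$, $\mu$ and $\mu_i-\mu\le\xi\le\eta$ be given with $\theta_*<\mu_i$. Equality holds for some admissible $x$ and some symmetric positive definite $T$ with $\|I-TA\|_A=\gamma$, in each of the following cases:*

(a) *$i=1$ and $\eta\le\mu_2$, with $K=\operatorname{diag}(\mu_1,\mu_2,0,0)$ and a suitable $W$;*

(b) *$W=\{0\}$, $\eta=\mu_1$ and $\dim\ker M\ge2$, for any $i$.*

*Proof.* Let $\mu<\theta<\theta_*$, and suppose that no Ritz value in $V'$ is $\ge\theta$. Take $p$ from Lemma 3.2. By Lemma 3.1,
$$R_-\le\bar s,\qquad P_-\le\bar t(\theta),\qquad R_0\ge1+R_-,\qquad P_0\ge1+P_- .$$
Then (3.4) gives $\gamma\ge f(\theta)>\gamma$, which is absurd. Hence $\mu'\ge\theta_*$.

For the converse, let $\theta=\theta_*$ and let $(s,t)$ be a minimizer in (5.2). We work in the invariant subspace $U$ spanned by $u_i$, $u_{i+1}$ and two orthonormal vectors of $\ker K$. Put $K_0=\operatorname{diag}(\mu_i,\mu_{i+1})$ and
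$$G=\begin{pmatrix}\sqrt{(1+s)(\mu_i-\mu)}&\sqrt{(1+t)(\mu_i-\theta)}\\[2pt] \sqrt{s(\mu-\mu_{i+1})}&\sqrt{t(\theta-\mu_{i+1})}\end{pmatrix}.$$
Let $L=\eta^{-1}I$ in case (a) and $L=K_0^{-1}$ in case (b). In both cases $L\succeq K_0^{-1}$.

The diagonal entries of $G^TLG$ are at most $1$. In case (a) this holds because the columns of $G$ have the squared lengths
$$\mu_i-\mu+s\delta_-\le\xi\le\eta,\qquad \mu_i-\theta+t\delta_-\le\eta. \tag{5.3}$$
In case (b) the first entry is $1-\mu/\mu_i+s\mu\delta_-/(\mu_i\mu_{i+1})$, which is at most $1$ since $s\delta_-\le\mu_{i+1}$. The second entry is treated in the same way, with $(t,\theta)$ in place of $(s,\mu)$.

Add a nonnegative diagonal matrix to $G^TLG$ to obtain a matrix $N$ with unit diagonal. Define $r,p\in U$ as the columns of the $4\times2$ matrix
$$\begin{pmatrix}K_0^{-1/2}G\\ (N-G^TK_0^{-1}G)^{1/2}\end{pmatrix}.$$
Their Gram matrix is $N$, so they are unit vectors. Their Gram matrix with respect to $K$ is $G^TG$, so the first inequality of (5.3), valid in both cases, gives (5.1). In case (a) we set $Z=\operatorname{span}\{r,p\}$ and $W=Z^\perp$. Then $G^TG\preceq\eta N$ is condition (1.6).

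Since $X_\mu$ and $X_\theta$ vanish on $\ker K$, we find
$$\langle r,X_\mu r\rangle=\langle p,X_\theta p\rangle=1,\qquad \langle p,X_\mu r\rangle=\alpha\sqrt{(1+s)(1+t)}-\beta\sqrt{st}=\gamma .$$
Thus $x=(K-\mu)^{-1}r$ is orthogonal to $r$, and it is admissible with $\lambda(x)=1/\mu$.

Let $S$ be an $A$-orthogonal Householder reflection with $Sr=p$. Then $T=(I-\gamma S)A^{-1}$ is symmetric positive definite, and $\|I-TA\|_A=\gamma$. By (2.2), $\mu\tilde x=X_\mu r-\gamma p$, which is orthogonal to $p$. So $V'\subset U\cap p^\perp$. Lemma 2.3, applied within $U$, shows that the largest Ritz value in $U\cap p^\perp$ is $\theta_*$. Therefore $\mu'\le\theta_*$. □

We compare this result with [10]. Let $W=\{0\}$ and $\xi=\eta=\mu_1$. Then $\bar s=\bar t=a=\lambda_i/(\lambda_{i+1}-\lambda_i)$. Because $\sqrt{(1+s)(1+t)}\ge1+\sqrt{st}$, the minimum in (5.2) is taken at $s=t=a$. The equation for $\theta_*$ becomes
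$$\lambda_{i+1}\,\alpha-\lambda_i\,\beta=\gamma(\lambda_{i+1}-\lambda_i). \tag{5.4}$$
The extremal vectors constructed above now lie in $\operatorname{span}\{u_i,u_{i+1}\}$, and no kernel is needed. So (5.4) describes the sharp bound of [10, Theorem 5.1] and [11].

If instead $\xi<\mu_i+\mu_{i+1}-\mu$, then $st<a^2$ on the whole rectangle, and $\theta_*$ is strictly larger. For every iterate with such a residual, Theorem 5.1 improves the bound of [10, 11] without any change to PINVIT.

Two examples show the size of the gain from a coarse space. First take the data $\lambda_1=1$, $\lambda_2=3$, $\lambda=1.2$, $\gamma=0.2$ used in [10], with $\xi=\eta$. The largest possible value of $(\lambda'-\lambda_1)/(\lambda-\lambda_1)$ is about $0.223$ for PINVIT, $0.159$ for $\nu=3$, and $0.034$ for $\nu=6$.

Next take the smaller gap $\lambda_1=1$, $\lambda_2=1.1$, again with $\gamma=0.2$. The table lists the factor (1.8) and the number of steps that guarantees a reduction of $\Delta$ by $10^{-8}$.

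| | $W=\{0\}$ | $\nu=11$ | $\nu=110$ |
|---|---|---|---|
| $\sigma$ | 0.927 | 0.600 | 0.273 |
| steps | 122 | 19 | 8 |

## 6. Conclusion

The sharp estimate for PINVIT is the case $W=\{0\}$ of an estimate that holds for every coarse space. For the smallest eigenvalue, the ratio $\lambda_1/\lambda_2$ in the classical factor is replaced by $a/(1+a)$, and the resulting factor is sharp for every $\nu$. Higher eigenvalues are reached without deflation if $b<(1-\gamma)/2$.

The analysis covers one iteration vector, and we have no block version. Theorem 5.1 is not claimed to be attained outside its cases (a) and (b). For $j>1$ we have determined the sharp factor when $j=i$ and $\nu\ge\lambda_{i+1}$, but not the exact worst case for each $\lambda$.
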